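# Structured Spike Priors Refute the Low-Degree Conjecture for the Spiked Wishart Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandeira, Kunisky, and Wein derived the hardness of certifying bounds on constrained PCA from a conjecture about the spiked Wishart model. It states that, for every normalized spike prior, a low-degree likelihood ratio of bounded norm at degree $\log^{1+\Omega(1)}n$ rules out polynomial-time strong detection. We disprove this conjecture at every nonzero spike strength below the spectral threshold. For our prior, the norm has the least possible limit up to degree of order $n^{1/3}\log^{2/3}n$, yet polynomially many eigenvalue computations detect the spike. For strengths just below $1$ in absolute value, the prior can be chosen so that strong detection is easy for the negative spike and statistically impossible for the positive spike, although their low-degree norms agree at every degree.

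These priors are tuned to the spike strength. A second construction, a binary linear code, refutes the conjecture at all strengths simultaneously, at degree $(\log n/\log\log n)^2$. For constrained PCA over this code, we certify the value $o(1)$ in polynomial time, whereas the conjecture would make the spectral bound $2$ optimal. Our priors are not permutation-invariant, and the conjecture for i.i.d. priors remains open.

## 1 Introduction

Evidence for a statistical-to-computational gap often takes the form of a single calculation. One projects the likelihood ratio $L$ of a testing problem onto polynomials of degree at most $D$, and shows that the norm $\|L^{\le D}\|$ stays bounded. When $D$ is somewhat larger than $\log n$, this is taken to indicate that no polynomial-time test succeeds [Hop18, KWB19].

Bandeira, Kunisky, and Wein [BKW20] used this method to study the certification of upper bounds on $\max_{x\in\mathcal S}x^\top Wx$, where $W$ is drawn from the Gaussian orthogonal ensemble (GOE). They argued that for many constraint sets $\mathcal S$, including the hypercube of the Sherrington–Kirkpatrick (SK) model, no efficient certificate improves on $\lambda_{\max}(W)\approx2$. In this paper, we ask how far that argument extends.

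**The Wishart conjecture.** In the spiked Wishart model, we must decide whether $N=\lceil n/\gamma\rceil$ Gaussian samples have covariance $I_n$ or $I_n+\beta xx^\top$, where $x$ is drawn from a prior. An extreme eigenvalue of the sample covariance suffices when $\beta^2>\gamma$ [BBP05, BS06]. The argument of [BKW20] has three parts:

1. For any prior on $\mathcal S$, a certificate below $2$ gives a test for some $\beta,\gamma$ with $\beta^2<\gamma$.
2. For truncated i.i.d. subgaussian priors, $\|L^{\le D}\|=O(1)$ when $\beta^2<\gamma$ and $D=o(n/\log n)$.
3. Conjecturally, for any prior, $\|L^{\le D}\|=O(1)$ at degree $\log^{1+\Omega(1)}n$ implies that detection is hard.

The first and third parts are stated for arbitrary normalized priors. Together, they would reduce hardness for a general constraint set to an estimate on a few moments of the overlap $\langle x,x'\rangle$.

**Our contributions.** We show that this extension fails.

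**Theorem 1.1 (Informal).**

1. *For every $\beta>-1$ and $\gamma$ with $0<\beta^2<\gamma$, some prior has $\|L^{\le D}\|=O(1)$ for $D=\Theta(n^{1/3}\log^{2/3}n)$ and admits polynomial-time strong detection.*
2. *If $\beta<1$ is close enough to $1$ and $\gamma>\beta^2$, some prior admits polynomial-time strong detection at $-\beta$ and no strong detection at all at $+\beta$.*
3. *There is a linear code $\mathcal S\subset\{\pm1/\sqrt n\}^n$ whose uniform prior has $\|L^{\le D}\|=O(1)$ for $D=(\log n/\log\log n)^2$ whenever $\beta^2<\gamma$. Nevertheless, the bound $\max_{x\in\mathcal S}x^\top Wx\le o(1)$ can be certified in polynomial time.*

By the first statement, a version of the conjecture that covers all priors must assume boundedness beyond degree $n^{1/3}$. The second concerns the observation in [BKW20] that $\|L^{\le D}\|$ does not depend on the sign of $\beta$. It shows that the norms at all degrees together cannot tell an easy problem from an impossible one. The third shows that the predicted consequence for certification is also false.

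The unconditional theorems of [BKW20] are unaffected. Their corollaries, including the one for the SK model, use the conjecture only for truncated i.i.d. priors, and remain valid under that narrower hypothesis.

**Related work.** Several other forms of the low-degree conjecture have counterexamples. Holmgren and Wein [HW21] used efficiently decodable codes of large dual distance to show that a symmetry assumption is needed. Our use of codes comes from their work. Buhai, Hsieh, Jain, and Kothari [BHJK25] gave a symmetric example with polynomial degree and a quasipolynomial-time test. Mao [Mao26] gave a symmetric example with any fixed polylogarithmic degree and a polynomial-time test. Chen and Li [CL26] embedded Mao's example in the eigenvectors of a matrix, and also showed that a vanishing low-degree advantage against the GOE rules out eigenvalue tests after constant noise. Further examples use non-product null distributions [BHJK25, JV26] or essentially noiseless data [ZSWB22].

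In the noisy examples with product null distributions, the planted law is designed freely, and the efficient test tolerates a sufficiently small constant amount of noise. Here the model is fixed. We may choose only the law of one unit vector, and a typical entry of the sample covariance has signal-to-noise ratio $O(1/n)$. To our knowledge, no counterexample was known in this model. On the other hand, our examples lack the permutation symmetry of [BHJK25, Mao26]. That symmetry appears in the informal discussion in [BKW20, Section 2.4], but not in their formal conjecture.

Under technical conditions, spectral tests with a constant relative gap are captured at logarithmic degree [KWB19, BW26]. Wein [Wei25] points out that this reasoning does not cover a vanishing gap, such as that of a spike just above its threshold. Our first construction turns that observation into a counterexample. Perry, Wein, Bandeira, and Moitra [PWBM18] showed that the sign of $\beta$ can affect statistical detectability, using an inefficient test for the negative spike.

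**Overview of techniques.** In the first construction, $x$ is supported on one of $M$ known sets of linear size. We choose the size so that, on the correct set, the spike exceeds the spectral threshold by a factor of about $1+\delta$. An eigenvalue then leaves the bulk by order $\delta^2$. Under the null, this has probability $\exp(-\Omega(\delta^3n))$, so we can scan all the sets once $\delta^3n$ is a large multiple of $\log M$. Two independent spikes use the same set with probability $1/M$, and this event contributes only about $e^{O(\delta D)}/M$ to the squared norm. The norm therefore stays bounded until $D\asymp(\log M)/\delta\asymp n^{1/3}(\log M)^{2/3}$.

As $|\beta|\to1$, the lower edge of the spectrum on each set fluctuates much less than the upper edge. There is then a choice of $M$ for which the scan finds a negative spike, while a truncated second moment shows that a positive spike is lost among the sets.

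In the second construction, $x$ has slightly fewer than $\sqrt n$ blocks, each encoding a symbol of a folded Reed–Solomon code. Each block of the input matrix narrows down the possible pairs of symbols by slightly more than a polylogarithmic factor. Algebraic list recovery combines these weak constraints and finds every message that could have a large objective value.

## 2 Background

### 2.1 Probability Theory

Asymptotic statements refer to $n\to\infty$ with $\beta$ and $\gamma$ fixed, and all constructions are for sufficiently large $n$. The letters $c,C$ denote positive constants that may change between occurrences. As in [BKW20], we allow exact real arithmetic and eigenvalue computations.

We use standard concentration inequalities and net arguments [Ver18]. In particular, a centered $K$-Lipschitz function of a standard Gaussian vector is subgaussian with variance proxy $K^2$. Thus, if $\chi_d$ is the norm of a standard Gaussian vector in $\mathbb R^d$, then $\chi_d-\mathbb E\chi_d$ has variance proxy $1$, and $\sqrt{d-1}\le\mathbb E\chi_d\le\sqrt d$ for $d\ge1$. We set $\chi_0=0$.

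### 2.2 Constrained PCA and Spiked Wishart Models

A matrix $W\sim\mathsf{GOE}(n)$ has the law of $(G+G^\top)/\sqrt{2n}$, where $G$ has independent standard Gaussian entries.

**Definition 2.1.** An algorithm *certifies the value $b$ on $\mathsf{PCA}(\mathcal S)$* if its output is at least $\max_{x\in\mathcal S_n}x^\top Wx$ for every symmetric $W$, and is at most $b+o(1)$ with high probability when $W\sim\mathsf{GOE}(n)$.

**Definition 2.2.** Let $\gamma>0$, $\beta>-1$, and $N=\lceil n/\gamma\rceil$. A *prior* $\mathcal X=(\mathcal X_n)$ is a sequence of distributions on the unit spheres of $\mathbb R^n$. The model $\mathsf{Wishart}(\gamma,\beta,\mathcal X)$ consists of two laws for $(y_1,\dots,y_N)$.

- Under $\mathbb Q$, the samples are independent with law $\mathcal N(0,I_n)$.
- Under $\mathbb P$, we first draw $x\sim\mathcal X_n$, and the samples are then independent with law $\mathcal N(0,I_n+\beta xx^\top)$.

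A test achieves *strong detection* if its error probability tends to zero under both laws.

Priors on the unit sphere are normalized and $\beta$-good in the terminology of [BKW20].

### 2.3 The Low-Degree Likelihood Ratio

Let $L=d\mathbb P/d\mathbb Q$, and let $L^{\le D}$ be its orthogonal projection in $L^2(\mathbb Q)$ onto polynomials of degree at most $D$. For independent $x,x'\sim\mathcal X_n$, put

$$
\alpha=\frac{\beta^2}{\gamma},\qquad \omega_d=4^{-d}\binom{2d}{d}\le1,\qquad \mu_d=\frac{\mathbb E\langle x,x'\rangle^{2d}}{(2d-1)!!}.
$$

By [BKW20, Lemma 5.9], the squared norm is a truncation of the series for $\mathbb E(1-\beta^2\langle x,x'\rangle^2)^{-N/2}$:

$$
\|L^{\le D}\|^2=\sum_{0\le d\le D/2}\omega_d\,\mu_d\prod_{j=0}^{d-1}\beta^2(N+2j). \tag{1}
$$

**Definition 2.3.** Let $\alpha<1$. A prior is *quiet to degree $D$* at $(\beta,\gamma)$ if $\|L^{\le D}\|^2\to(1-\alpha)^{-1/2}$.

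This is the least possible limit.

**Proposition 2.4.** *Let $\alpha<1$ and $D\to\infty$. Every prior satisfies $\liminf\|L^{\le D}\|^2\ge(1-\alpha)^{-1/2}$. If $D=o(n)$ and $\mu_d\le(1+o(1))n^{-d}$ uniformly for $d\le D/2$, then the prior is quiet to degree $D$.*

*Proof.* We have $\mathbb E\langle x,x'\rangle^{2d}=\|\mathbb Ex^{\otimes2d}\|^2$, and averaging over rotations cannot increase this norm. Hence $\mu_d$ is at least its value for the uniform prior on the sphere, namely $\prod_{j<d}(n+2j)^{-1}$. The first claim follows from (1) and $\sum_d\omega_d\alpha^d=(1-\alpha)^{-1/2}$. For the second, note that $\beta^2(N+2j)/n=\alpha+o(1)$ uniformly for $j\le D$. ∎

For example, the uniform prior on the hypercube has $\mu_d\le n^{-d}$, so it is quiet to every growing degree $o(n)$.

## 3 Main Results

### 3.1 Spiked Wishart Models

We state the conjecture for priors on the unit sphere, which only weakens it.

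**Conjecture 3.1** ([BKW20, Conjecture 3.1]). *For any $\gamma>0$, $\beta>-1$, and prior $\mathcal X$, if $\|L^{\le D}\|=O(1)$ for some $D=\log^{1+\Omega(1)}n$, then strong detection in $\mathsf{Wishart}(\gamma,\beta,\mathcal X)$ cannot be achieved in randomized polynomial time.*

**Theorem 3.2.** *Fix $\beta>-1$ and $\gamma$ with $0<\beta^2<\gamma$. There is $c=c(\beta,\gamma)>0$ such that, for every integer sequence $M$ with $n^2\le M\le e^{o(n)}$, some prior $\mathcal X$ has the following properties.*

1. *It is quiet to degree $\lfloor c\,n^{1/3}(\log M)^{2/3}\rfloor$ at $(\beta,\gamma)$.*
2. *Given $M$, a deterministic algorithm achieves strong detection in $\mathsf{Wishart}(\gamma,\beta,\mathcal X)$ in time $M^{O(1)}$.*

**Corollary 3.3.** *Conjecture 3.1 fails for every $\beta>-1$ and $\gamma$ with $0<\beta^2<\gamma$. It still fails if its hypothesis is strengthened to boundedness at any prescribed degree $D=O(n^{1/3}\log^{2/3}n)$.*

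*Proof.* Take $M=n^C$ for a sufficiently large integer $C$. The norm is nondecreasing in $D$. ∎

**Remark 3.4.** Degree $D$ is usually associated with running time $n^{\widetilde O(D)}$; see [BKW20, Remark 3.7]. For every $a\in(1/3,1)$, Theorem 3.2 gives a prior that is quiet to degree $n^a$ and detectable in time $\exp(O(n^{(3a-1)/2}))$. The exponent $(3a-1)/2$ is strictly smaller than $a$ throughout this range. We do not know whether this tradeoff is optimal.

By (1), the strengths $\beta$ and $-\beta$ give the same norm for every $n$ and $D$. The two testing problems can nevertheless be very different.

**Theorem 3.5.** *There is $\beta_0\in(0,1)$ such that, for all $\beta\in(\beta_0,1)$ and $\gamma>\beta^2$, some prior $\mathcal X$ has the following properties.*

1. *It is quiet to a degree $\Theta(n^{1/3}\log^{2/3}n)$ at $(\pm\beta,\gamma)$.*
2. *Strong detection in $\mathsf{Wishart}(\gamma,-\beta,\mathcal X)$ is possible in deterministic polynomial time.*
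3. *No test, regardless of running time, achieves strong detection in $\mathsf{Wishart}(\gamma,\beta,\mathcal X)$.*

We prove both theorems in Section 5. Their priors depend on $|\beta|$, and we make no claim that their tests survive a constant amount of added noise. The next result has neither limitation, but reaches a lower degree.

### 3.2 Constrained PCA

We identify a binary linear code with its image in $\{\pm1/\sqrt n\}^n$.

**Theorem 3.6.** *There are explicit binary linear codes $\mathcal S_n\subset\{\pm1/\sqrt n\}^n$, with uniform distributions $\mathcal X_n$, such that the following hold.*

1. *For all $\beta>-1$ and $\gamma>\beta^2$, the prior $\mathcal X$ is quiet to degree $\lfloor(\log n/\log\log n)^2\rfloor$.*
2. *A deterministic polynomial-time algorithm certifies the value $0$ on $\mathsf{PCA}(\mathcal S)$.*
3. *For all $\gamma>0$ and all nonzero $\beta>-1$, strong detection in $\mathsf{Wishart}(\gamma,\beta,\mathcal X)$ is possible in deterministic polynomial time.*

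**Remark 3.7.** Applying Ornstein–Uhlenbeck noise to the samples multiplies $\beta$ by a positive constant. Part 3 therefore holds after any fixed amount of such noise, however large.

## 4 Proofs for Constrained PCA

### 4.1 The Code

Let $\ell=\log\log n$, $D=\lfloor(\log n/\ell)^2\rfloor$, and $K=2D$. Choose a power of two $q$ such that $w=q/\sqrt n$ lies in $[\ell^{3/4},2\ell^{3/4})$, and put $m=\lfloor n/q\rfloor$. Let $g$ generate $\mathbb F_q^\times$, and set $a_i=g^{2i}$ for $i\in[m]$. Since $m=o(q)$, the $2m$ points $a_i,ga_i$ are distinct.

For $z=(z_1,z_2)\in\mathbb F_q^2$, define the unit vector

$$
v_z=q^{-1/2}\big((-1)^{\operatorname{Tr}(z_1u+z_2u^3)}\big)_{u\in\mathbb F_q},
$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Weil's bound for additive character sums of degree at most three [LN97, Theorem 5.38] gives $|\langle v_z,v_{z'}\rangle|\le2/\sqrt q$ for $z\ne z'$. For fixed $z_2$, the vectors $v_z$ form an orthonormal basis. Hence $\mathbb E\langle v_z,v_{z'}\rangle^2=1/q$ for independent uniform $z,z'$.

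For $f\in\mathbb F_q[X]$ of degree less than $K$, write $c_i(f)=(f(a_i),f(ga_i))$. Let $\mathcal S_n$ consist of the vectors whose first $mq$ coordinates are

$$
\sqrt{q/n}\,\big(\varepsilon_1v_{c_1(f)},\dots,\varepsilon_mv_{c_m(f)}\big)
$$

for some such $f$ and some $\varepsilon\in\{\pm1\}^m$, and whose other coordinates are arbitrary in $\{\pm1/\sqrt n\}$. The encoding is $\mathbb F_2$-linear, so uniform parameters give a uniform codeword.

### 4.2 Moments of the Overlap

*Proof of Theorem 3.6 (Part 1).* The variable $\sqrt n\langle x,x'\rangle$ is a sum of $n-mq$ independent terms $\pm1/\sqrt n$ and $m$ terms

$$
U_i=\varepsilon_i\varepsilon_i'\,w\,\langle v_{c_i(f)},v_{c_i(f')}\rangle .
$$

Any $K$ evaluations of a uniform $f$ at distinct points are independent and uniform. Thus any $D$ of the $U_i$ are independent, and we may treat all of them as independent when computing moments of order at most $D$.

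Each $U_i$ is symmetric, with $\mathbb EU_i^2=q/n$. For $j\ge2$,

$$
\mathbb EU_i^{2j}\le w^{2j}\big(q^{-2}+(4/q)^j\big)\le2q^{-2}(2w)^{2j}.
$$

The moment generating function of $U_i$ is therefore bounded, coefficient by coefficient, by $\exp(qt^2/(2n)+2q^{-2}\cosh(2wt))$. That of the whole sum is bounded in the same sense by $e^{t^2/2}H(t)$, where

$$
H(t)=\exp\big(2mq^{-2}\cosh(2wt)\big)=\sum_{j\ge0}H_jt^{2j},\qquad H_j\ge0 .
$$

For $2d\le D$, extracting the coefficient of $t^{2d}$ gives

$$
n^d\mu_d\le2^dd!\sum_{j\le d}\frac{H_j}{2^{d-j}(d-j)!}\le\sum_jH_j(2d)^j\le H(\sqrt D).
$$

Since $mq^{-2}\le n^{-1/2}$ and $w\sqrt D=o(\log n)$, we have $H(\sqrt D)=1+o(1)$. Now apply Proposition 2.4. ∎

### 4.3 The Certificate

Put $h=\lfloor m/(6K\log n)\rfloor$. For large $n$, we have $q/\log^4n\le h<q$. The following lemma is proved in Appendix A.1.

**Lemma 4.1 (List Recovery).** *Given $\mathcal L\subset\mathbb F_q^6$ with $|\mathcal L|<h^6$, one can compute in deterministic polynomial time a list $\mathcal F$ of polynomials of degree less than $K$ with the following property. It contains every such $f$ for which $(a_i,a_j,c_i(f),c_j(f))\in\mathcal L$ for at least $m^2/\log n$ pairs $(i,j)\in[m]^2$.*

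*Proof of Theorem 3.6 (Parts 2 and 3).* Given a symmetric matrix $W$, let $W_{ij}$ be its $q\times q$ blocks, for $i,j\in[m]$. Compute all the scores

$$
A_{ij}(z,z')=v_z^\top W_{ij}v_{z'}.
$$

There are at most $q^6$ of them. Let $A^f$ denote the $m\times m$ matrix with entries $A_{ij}(c_i(f),c_j(f))$. Set $\tau=\ell^{2/3}/\sqrt n$, and let $\mathcal L$ consist of the tuples $(a_i,a_j,z,z')$ with $|A_{ij}(z,z')|>\tau$.

If $|\mathcal L|\ge h^6$, or if some score exceeds $(\log n)/\sqrt n$ in absolute value, output $\|W\|$. Otherwise, compute $\mathcal F$ by Lemma 4.1 and output

$$
\max\Big\{2\tau m,\ \max_{f\in\mathcal F}\|A^f\|\Big\}+3\|W\|\sqrt{q/n}. \tag{2}
$$

*The output always bounds $|x^\top Wx|$ on $\mathcal S_n$.* This is clear if the output is $\|W\|$. In the other case, zeroing the last $n-mq<q$ coordinates of $x$ changes the quadratic form by at most the last term of (2). What remains is $(q/n)\varepsilon^\top A^f\varepsilon$. If $f\in\mathcal F$, its absolute value is at most $\|A^f\|$, since $qm\le n$. If $f\notin\mathcal F$, fewer than $m^2/\log n$ entries of $A^f$ exceed $\tau$ in absolute value, so

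$$
\frac qn|\varepsilon^\top A^f\varepsilon|\le\frac{qm^2}{n}\Big(\tau+\frac1{\sqrt n}\Big)\le2\tau m .
$$

*The output is small on random inputs.* Suppose that, for all fixed unit vectors $u,v$ and all $t>0$,

$$
\Pr\{|u^\top Wv|\ge t\}\le2\exp(-cn\min\{t,t^2\}). \tag{3}
$$

A union bound shows that, with high probability, no score exceeds $(\log n)/\sqrt n$ in absolute value. Also,

$$
\mathbb E|\mathcal L|\le2q^6e^{-c\ell^{4/3}}=o(h^6).
$$

Hence the output is (2) with high probability.

Each $A^f$ is the compression of $W$ to a fixed $m$-dimensional subspace, and there are $q^K=e^{o(m)}$ choices of $f$. Applying (3) on a $1/4$-net of size $9^m$ in each of these subspaces gives $\max_f\|A^f\|=O(\sqrt{m/n})$ with high probability. A net in $\mathbb R^n$ likewise gives $\|W\|=O(1)$. Finally, $2\tau m\le2\ell^{2/3}/w\le2\ell^{-1/12}$. Thus (2) is $o(1)$ with high probability.

The GOE satisfies (3), which proves Part 2. For Part 3, run the algorithm on $W=N^{-1}\sum_iy_iy_i^\top-I_n$. Under $\mathbb Q$, Bernstein's inequality gives (3), so the output is $o(1)$. Under $\mathbb P$, the spike lies in $\mathcal S_n$ and $x^\top Wx\to\beta$ in probability. Comparing the output with $|\beta|/2$ therefore achieves strong detection. ∎

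## 5 Proofs for Spiked Wishart Models

### 5.1 Preliminaries

We first need a family of supports. It is constructed in Appendix A.2.

**Lemma 5.1.** *Let $k/n\to\alpha\in(0,1)$ and $2\le M\le e^{o(n)}$. In deterministic time polynomial in $n$ and $M$, one can construct $k$-element sets $I_1,\dots,I_M\subset[n]$ with $\max_{i\ne j}|I_i\cap I_j|\le(\alpha^2+o(1))n$.*

We also need two eigenvalue estimates, proved in Appendix B. Let $Z$ be a $k\times N$ matrix with independent $\mathcal N(0,I_k+\theta xx^\top)$ columns, where $x$ is any unit vector and $\theta>-1$. Write

$$
\kappa=k/N,\qquad e_\pm=(1\pm\sqrt\kappa)^2,
$$

and let $\lambda_+(Z)$ and $\lambda_-(Z)$ be the largest and smallest eigenvalues of $ZZ^\top/N$.

**Lemma 5.2 (Edges).** *Let $\log n\le t=o(n)$. For large $n$, each of the following holds with probability at least $1-e^{-t}$.*

1. *If $\kappa\in[1/R,R]$ and $0\le\theta\le\sqrt\kappa+2(t/N)^{1/3}$, then $\lambda_+\le e_++C_+(t/N)^{2/3}$, where $C_+$ depends only on $R$.*
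2. *If $\theta=0$ and $\kappa\to\kappa_0\in(0,1)$, then $\lambda_-\ge e_--C_-(t/N)^{2/3}$, where*
$$
C_-=C(1-\sqrt{\kappa_0})\min\{\kappa_0,1-\kappa_0\}^{-1/6}
$$
*for an absolute constant $C$. In particular, $C_-\to0$ as $\kappa_0\to1$.*

**Lemma 5.3 (Outliers).** *For each $R\ge1$, there are $c,C>0$ such that the following holds. Suppose that $\kappa\in[1/R,R]$, $0<\eta\le1/2$, and $\eta^3N\ge C$. Let $\sigma\in\{+,-\}$, and suppose that $\theta=\sigma\sqrt\kappa/(1-\eta)>-1$. Then*

$$
\Pr\big\{\sigma(\lambda_\sigma-e_\sigma)<\sqrt\kappa\,\eta^2/2\big\}\le2e^{-c\eta^3N}.
$$

### 5.2 The Prior and Its Low-Degree Norm

Fix $\beta,\gamma,M$ as in Theorem 3.2, and write $B=\log M$. For a constant $A>0$ to be chosen, set

$$
\delta_0=A(B/N)^{1/3},\qquad k=\lfloor\beta^2N(1-\delta_0)^2\rfloor .
$$

Define $\delta$ by $\sqrt\kappa=|\beta|(1-\delta)$. Then $\delta=(1+o(1))\delta_0\to0$, $\kappa\to\beta^2$, and $k/n\to\alpha$.

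Take the sets of Lemma 5.1. The prior $\mathcal X_n$ chooses $j\in[M]$ uniformly, and then chooses $x$ uniformly among the unit vectors supported on $I_j$. It depends on $\beta$ only through $|\beta|$.

**Lemma 5.4.** *For every fixed $A>0$, this prior is quiet to degree*

$$
D=\lfloor B/(8\delta_0)\rfloor=\lfloor N^{1/3}B^{2/3}/(8A)\rfloor .
$$

*Proof.* Condition on the two supports, and let $h$ be the size of their intersection. The overlap is distributed as one coordinate of a uniform unit vector in $\mathbb R^k$, multiplied by the norm of $h$ coordinates of an independent such vector. The squares of these factors are beta variables, so the conditional value of $\mu_d$ is $\prod_{j<d}(h+2j)/(k+2j)^2$. The corresponding term of (1) is

$$
\omega_d\prod_{j=0}^{d-1}\left(\frac{\beta^2(N+2j)}{k+2j}\cdot\frac{h+2j}{k+2j}\right). \tag{4}
$$

Note that $D=o(n)$. If the two indices are different, then $h\le(\alpha^2+o(1))n$, so every factor in the product is at most $\alpha+o(1)$. These pairs contribute at most $(1-\alpha)^{-1/2}+o(1)$ to (1).

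The indices agree with probability $1/M$. In that case $h=k$, and every factor is at most $(1-\delta)^{-2}(1+D/N)$. Since $D/N=O(\delta^2)$, this is at most $e^{3\delta}$ for large $n$. These pairs contribute at most

$$
M^{-1}(D+1)e^{3\delta D/2}\le nM^{-3/4}=o(1).
$$

Proposition 2.4 gives the matching lower bound. ∎

### 5.3 Detection

*Proof of Theorem 3.2.* Let $\sigma$ be the sign of $\beta$, and let $C_\sigma$ be the constant of Lemma 5.2 for $\kappa\to\beta^2$. When $\beta<0$ we have $\beta^2<1$, as that lemma requires. Choose $A$ so that

$$
A^2\ge4C_\sigma/|\beta|. \tag{5}
$$

Part 1 follows from Lemma 5.4. Indeed, quietness passes to smaller growing degrees by Proposition 2.4.

For Part 2, let $Z_j$ be the $k\times N$ matrix of samples restricted to $I_j$. The test reports a spike if, for some $j$,

$$
\sigma\big(\lambda_\sigma(Z_j)-e_\sigma\big)\ge\sqrt\kappa\,\delta^2/2 .
$$

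Including the construction of the sets, this takes time $M^{O(1)}$.

By (5), the threshold exceeds $C_\sigma(2B/N)^{2/3}$ for large $n$. Lemma 5.2 with $t=2B$ therefore bounds the error under $\mathbb Q$ by $Me^{-2B}=o(1)$. Under $\mathbb P$, apply Lemma 5.3 to the true support, with $\eta=\delta$ and $\theta=\beta$. Since $\delta^3N=(A^3+o(1))B\to\infty$, this error is also $o(1)$. ∎

### 5.4 Reversing the Sign of the Spike

*Proof of Theorem 3.5.* Let $\beta\in[1/2,1)$, so that $\kappa\in[1/5,1]$ for large $n$. We use the prior of Section 5.2 with

$$
M=n^{C_0},\qquad A=C_0^{-1/3},
$$

for an absolute integer constant $C_0\ge2$ chosen below. Then $\delta_0=(\log n/N)^{1/3}$, so $\delta$ and $k$ do not depend on $C_0$. Part 1 is Lemma 5.4.

We prove Part 3 by a truncated second moment, a method also used in [PWBM18]. Given $x$, the likelihood ratio of the positive spike is

$$
L_x=(1+\beta)^{-N/2}\exp\Big(\frac{\beta}{2(1+\beta)}\sum_{i=1}^N\langle x,y_i\rangle^2\Big).
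$$

Gaussian integration gives $\mathbb E_{\mathbb Q}L_xL_{x'}=(1-\beta^2\langle x,x'\rangle^2)^{-N/2}$. Let $L_j$ be the average of $L_x$ over unit vectors supported on $I_j$, and define

$$
E_j=\{\lambda_+(Z_j)\le e_++C_+\delta_0^2\},\qquad\widetilde L=\frac1M\sum_{j=1}^ML_j\mathbf 1_{E_j},
$$

where $C_+$ is the constant of Lemma 5.2 for $R=5$. Since $\beta-\sqrt\kappa=\beta\delta\le2\delta_0$, that lemma applies with $\theta=\beta$ and $t=\log n$. It gives

$$
\mathbb E_{\mathbb Q}(L-\widetilde L)\le1/n. \tag{6}
$$

We will show that $\mathbb E_{\mathbb Q}\widetilde L^2=O(1)$.

*Different supports.* For $i\ne i'$, the expectation $\mathbb E_{\mathbb Q}L_iL_{i'}$ is the sum of (4) over all $d\ge0$. Since $h\le k<N$, the first ratio in (4) decreases with $j$, and the second increases with $j$ and is at most $1$. For $j\le n$, their product is at most $(\alpha^2+2)/(\alpha+2)+o(1)$. For $j>n$, it is at most $(\alpha+2\beta^2)/(\alpha+2)+o(1)$. Both bounds stay below $1$, so $\mathbb E_{\mathbb Q}L_iL_{i'}=O(1)$ uniformly in $i\ne i'$.

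*Equal supports.* Let $x,x'$ be independent uniform unit vectors supported on $I_j$, and put $u=\langle x,x'\rangle$. Then

$$
\mathbb E_{\mathbb Q}[L_j^2\mathbf 1_{E_j}]=\mathbb E\big[(1-\beta^2u^2)^{-N/2}\,\mathbb P_{x,x'}(E_j)\big], \tag{7}
$$

where under $\mathbb P_{x,x'}$ the samples are independent centered Gaussians with covariance

$$
\Sigma=\Big(I-\frac{\beta}{1+\beta}(xx^\top+x'x'^\top)\Big)^{-1}\succeq I .
$$

The largest eigenvalue of $\Sigma$ is

$$
\frac{1+\beta}{1-\beta|u|}\ge1+\beta(1+|u|)\ge1+\theta,\qquad\text{where }\theta=\frac{\sqrt\kappa}{1-|u|/2}.
$$

Thus $\Sigma\succeq I+\theta vv^\top$ for a unit vector $v$ supported on $I_j$. The largest sample eigenvalue is stochastically increasing in the covariance, since it can be written as $\lambda_{\max}(G^\top\Sigma G)/N$ for a standard Gaussian matrix $G$. Lemma 5.3 with $\eta=|u|/2$ now gives absolute constants $c_1,C_1>0$ such that

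$$
\mathbb P_{x,x'}(E_j)\le2e^{-c_1|u|^3N}\qquad\text{for }|u|\ge C_1\delta. \tag{8}
$$

Enlarge $C_1$ so that $C_1\ge4/c_1$.

The density of $u$ is at most $\sqrt k\,(1-u^2)^{(k-3)/2}$. By concavity, $(1-u^2)^{\beta^2}\le1-\beta^2u^2$. Also, $N-(k-3)/\beta^2\le4\delta N$. Hence (7) is at most

$$
\sqrt k\int_{-1}^1(1-\beta^2u^2)^{-2\delta N}\,\mathbb P_{x,x'}(E_j)\,du ,
$$

where the probability depends only on $u$, by rotational invariance. For $|u|\le1/2$, the first factor of the integrand is at most $e^{4\delta Nu^2}$. There are three ranges.

- If $|u|\le C_1\delta$, the integrand is at most $e^{4C_1^2\delta^3N}\le n^{5C_1^2}$.
- If $C_1\delta\le|u|\le1/2$, it is at most $2$, by (8) and the choice of $C_1$.
- If $|u|\ge1/2$, it is at most $2(1-\beta^2)^{-2\delta N}e^{-c_1N/8}=o(1)$, since $\beta<1$ is fixed and $\delta\to0$.

Choose $C_0=\lceil5C_1^2\rceil+2$. Then (7) is at most $M$ for large $n$, and so $\mathbb E_{\mathbb Q}\widetilde L^2=O(1)$. By (6) and the Cauchy–Schwarz inequality, every event $F$ satisfies

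$$
\mathbb P(F)\le1/n+O\big(\sqrt{\mathbb Q(F)}\big).
$$

The same bound holds for randomized tests. This proves Part 3.

Finally, $A=C_0^{-1/3}$ is an absolute constant, while $C_-\to0$ as $\beta\to1$. Thus (5) holds with $\sigma=-$ for all $\beta$ close enough to $1$. The test of Section 5.3 then proves Part 2. ∎

## References

- **[BBP05]** J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.
- **[Ber70]** E. R. Berlekamp. Factoring polynomials over large finite fields. *Math. Comp.* 24, 1970.
- **[BHJK25]** R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360.
- **[BKW20]** A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020. Numbering follows arXiv:1902.07324.
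- **[BS06]** J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97, 2006.
- **[BV13]** A. Bloemendal and B. Virág. Limits of spiked random matrices I. *Probab. Theory Related Fields* 156, 2013.
- **[BW26]** A. Buckser and A. S. Wein. Low-degree upper bounds in statistical testing. arXiv:2612.43765.
- **[CL26]** X. Chen and S. Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.
- **[GR08]** V. Guruswami and A. Rudra. Explicit codes achieving list decoding capacity: error-correction with optimal redundancy. *IEEE Trans. Inform. Theory* 54, 2008.
- **[GUV09]** V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56, 2009.
- **[Hop18]** S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.
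- **[HW21]** J. Holmgren and A. S. Wein. Counterexamples to the low-degree conjecture. *ITCS*, 2021. arXiv:2004.08454.
- **[JV26]** H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- **[KWB19]** D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
- **[LN97]** R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.
- **[LR10]** M. Ledoux and B. Rider. Small deviations for beta ensembles. *Electron. J. Probab.* 15, 2010.
- **[Mao26]** S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- **[PV05]** F. Parvaresh and A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. *FOCS*, 2005.
- **[PWBM18]** A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2018.
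- **[Rag88]** P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. System Sci.* 37, 1988.
- **[Sil85]** J. W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* 13, 1985.
- **[Ver18]** R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- **[Wei25]** A. S. Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.
- **[ZSWB22]** I. Zadik, M. J. Song, A. S. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## A Proofs for the Combinatorial Constructions

### A.1 List Recovery

The argument is a bivariate version of the decoder of Guruswami and Rudra [GR08], which builds on [PV05]. The use of such codes with lists much longer than the block length follows [GUV09].

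*Proof of Lemma 4.1.* Since $|\mathcal L|<h^6$, linear algebra finds a nonzero polynomial $Q\in\mathbb F_q[X,X',Y_0,Y_1,Y_2,Y_3]$ that vanishes on $\mathcal L$ and has degree less than $h$ in each variable. For $f$ as in the lemma, put

$$
G(X,X')=Q\big(X,X',f(X),f(gX),f(X'),f(gX')\big).
$$

This polynomial has total degree less than $6Kh\le m/\log n$. It has at least $m^2/\log n$ zeros on an $m\times m$ grid, so it is zero by the Schwartz–Zippel lemma.

Since $g$ is a generator, $X^{q-1}-g$ is irreducible over $\mathbb F_q$ [GR08]. Let $\zeta$ be a root, and let $\mathbb K=\mathbb F_q(\zeta)$. Then $\zeta^q=g\zeta$, so $f(g^r\zeta)=f(\zeta)^{q^r}$ for all $r\ge0$. Expand

$$
Q=\sum_{i,j}(X-\zeta)^i(X'-g^2\zeta)^j\,Q_{ij}(Y_0,Y_1,Y_2,Y_3),
$$

and choose a nonzero $Q_{ij}$ with $i+j$ minimal. This choice does not depend on $f$. By minimality, the coefficient of $(X-\zeta)^i(X'-g^2\zeta)^j$ in $G$ is $P(f(\zeta))$, where

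$$
P(Y)=Q_{ij}(Y,Y^q,Y^{q^2},Y^{q^3}).
$$

Therefore $P(f(\zeta))=0$. Each variable of $Q_{ij}$ has degree less than $q$, so distinct monomials remain distinct under this substitution. Hence $P$ is nonzero, and its degree is less than $q^4$.

The field $\mathbb K$ has degree $(q-1)\log_2q$ over $\mathbb F_2$. Berlekamp's algorithm, which is deterministic in fixed characteristic, finds all roots of $P$ in $\mathbb K$ in time $q^{O(1)}$ [Ber70]. Since $K\le q-1$, the expansion of $f(\zeta)$ in powers of $\zeta$ gives the coefficients of $f$. We output all polynomials of degree less than $K$ obtained in this way. ∎

### A.2 The Supports

*Proof of Lemma 5.1.* We use the method of conditional expectations [Rag88]. Put $p=k/n$, $B=\log M$, $s=\sqrt{B/n}$, and $I_0=[n]$. Given $I_1,\dots,I_{j-1}$, let $z_1,\dots,z_n$ be independent Bernoulli variables of mean $p$, and define

$$
\Phi=\sum_{i=0}^{j-1}\cosh\Big(s\sum_{u\in I_i}(z_u-p)\Big).
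$$

Hoeffding's lemma gives $\mathbb E\Phi\le Me^{s^2n/8}\le M^2$. The expectation of $\Phi$ given any of the bits is an explicit sum of products. We can therefore fix the bits one at a time without increasing it.

At the end, every inner sum has absolute value at most $\log(2M^2)/s\le3\sqrt{Bn}$. By the bound for $I_0$, changing at most $3\sqrt{Bn}$ elements of $\{u:z_u=1\}$ gives a set $I_j$ of size exactly $k$. Its intersection with each earlier set has size at most $pk+6\sqrt{Bn}=(\alpha^2+o(1))n$. ∎

## B Proofs of the Eigenvalue Estimates

We use the bidiagonal model of [Sil85], in the spiked form used in [BV13]. Rotate $x$ to the first basis vector, so that $Z$ is a standard Gaussian matrix with its first row multiplied by $\sqrt{1+\theta}$. Apply Householder reflections alternately on the right and on the left. The left reflections fix the first row.

Writing $r=\min\{k,N\}$, we find that $Z$ has the same singular values as an $(r+1)\times r$ lower bidiagonal matrix $T$. Its entries $T_{jj}=a_j$ and $T_{j+1,j}=b_j$ are independent, with

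$$
a_1\sim\sqrt{1+\theta}\,\chi_N,\qquad a_j\sim\chi_{N-j+1}\ \ (j\ge2),\qquad b_j\sim\chi_{k-j}.
$$

When $k\le N$, the last row is zero, and we regard $T$ as a square matrix.

### B.1 Bounding the Edges

We follow the quadratic form method of Ledoux and Rider [LR10], keeping track of the spike and the aspect ratio.

*Proof of Lemma 5.2.* Put $\rho=\min\{k,N\}$ in Part 1 and $\rho=\min\{k,N-k\}$ in Part 2. Let

$$
\Delta=t^{2/3}\rho^{-1/6},\qquad\ell=\lceil(\rho/t)^{1/3}\rceil .
$$

We extend finite sequences by zeros, and write $(\nabla v)_j=v_{j+1}-v_j$ for $j\ge1$.

*A bound on the noise.* Let $(\xi_j)$ be a sequence of $O(n)$ independent centered variables with variance proxy $1$. With probability $1-O(n^2)e^{-8t}$, every sum of at most $\ell$ consecutive terms is at most $4\sqrt{t\ell}$ in absolute value. On this event, summation by parts on consecutive intervals of length $\ell$ gives, for every finitely supported sequence $\phi$,

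$$
\Big|\sum_j\xi_j\phi_j\Big|\le4\sqrt{t\ell}\,\big(\|\phi\|_1/\ell+2\|\nabla\phi\|_1\big).
$$

Here we bound the last value of $|\phi|$ on each interval by its average plus its variation on that interval.

Suppose that $\|v\|\le1$, and that $\phi_j=v_j^2$ or $\phi_j=v_jv_{j+1}$. Then $\|\phi\|_1\le1$ and $\|\nabla\phi\|_1\le2\|\nabla v\|$. By the arithmetic–geometric mean inequality,

$$
\Big|\sum_j\xi_j\phi_j\Big|\le\frac{\sqrt\rho}{16}\|\nabla v\|^2+C\Big(\sqrt{t/\ell}+\frac{t\ell}{\sqrt\rho}\Big)\le\frac{\sqrt\rho}{16}\|\nabla v\|^2+C\Delta, \tag{9}
$$

with $C$ absolute. Since $t\ge\log n$, the exceptional events used in either part below have total probability at most $e^{-t}$.

*Part 1.* Constants in this part may depend on $R$. The norm $\|T\|$ is the largest eigenvalue of the weighted path with edge weights $a_1,b_1,a_2,b_2,\dots$. Write $(c_1,c_2,\dots)=(b_1,a_2,\dots)$. Then $\|T\|$ is the maximum of

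$$
\Psi=2a_1v_0v_1+2\sum_{j\ge1}c_jv_jv_{j+1}
$$

over nonnegative unit vectors $(v_0,v)$, where $v=(v_j)_{j\ge1}$.

Put $s=\sqrt N+\sqrt k$. Except with probability $e^{-8t}$, we have $a_1\le\sqrt{1+\theta}\,(\sqrt N+4\sqrt t)$. Since $N(1+\sqrt\kappa)=s\sqrt N$, the assumption on $\theta$ gives

$$
2a_1v_0v_1\le sv_0^2+\frac{a_1^2}{s}v_1^2\le sv_0^2+\sqrt N\big(1+C(t/N)^{1/3}\big)v_1^2 .
$$

The means of $c_1,c_2,\dots$ are bounded alternately by $\sqrt k$ and $\sqrt N$. Using $2v_jv_{j+1}=v_j^2+v_{j+1}^2-(\nabla v)_j^2$, we obtain

$$
2\sum_{j\ge1}(\mathbb Ec_j)v_jv_{j+1}\le\sqrt k\,v_1^2+s\sum_{j\ge2}v_j^2-\sqrt\rho\,\|\nabla v\|^2 .
$$

Telescoping gives $v_1^2\le2\|\nabla v\|$. Applying (9) to $\xi_j=c_j-\mathbb Ec_j$, we conclude that

$$
\Psi\le s-\frac78\sqrt\rho\,\|\nabla v\|^2+C\sqrt N(t/N)^{1/3}\|\nabla v\|+C\Delta\le s+C\sqrt N(t/N)^{2/3}.
$$

Squaring and dividing by $N$ proves Part 1.

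*Part 2.* Now $T$ is square, and $\|Tu\|\ge u^\top Tu$ for unit vectors $u$. Its least singular value $s_{\min}$ is thus at least the minimum of

$$
\sum_{j=1}^ka_jv_j^2-\sum_{j=1}^kb_jv_jv_{j+1}
$$

over nonnegative unit vectors $v\in\mathbb R^k$. We have $\mathbb Ea_j\ge\sqrt{N-j}$ and $\mathbb Eb_j\le\sqrt{k-j}$. The expectation of this form is therefore at least

$$
\sum_{j=1}^kV_jv_j^2+\frac12\sum_{j=1}^k\sqrt{k-j}\,(\nabla v)_j^2,\qquad\text{where }V_j=\sqrt{N-j}-\sqrt{k-j+1}.
$$

The sequence $V_j$ is increasing and $v$ is nonnegative, so

$$
\sum_{j=1}^k(V_j-V_1)v_j^2\ge\frac12\sum_{j=1}^k(V_j-V_1)(v_j^2+v_{j+1}^2)\ge\frac12\sum_{j=1}^k(V_j-V_1)(\nabla v)_j^2 .
$$

Moreover, for large $n$,

$$
V_j-V_1+\sqrt{k-j}\ge\sqrt{N-k}+\sqrt k-\sqrt N-1\ge\frac{\sqrt\rho}2-1\ge\frac{\sqrt\rho}3 .
$$

Hence the expected form is at least $V_1+\frac16\sqrt\rho\,\|\nabla v\|^2$. Apply (9) to both $a_j-\mathbb Ea_j$ and $b_j-\mathbb Eb_j$. Since $V_1=\sqrt{N-1}-\sqrt k$, this gives $s_{\min}\ge\sqrt N-\sqrt k-C\Delta$ with $C$ absolute. The right side is positive for large $n$, and so

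$$
\lambda_-\ge e_--2C(1-\sqrt\kappa)(\rho/N)^{-1/6}(t/N)^{2/3}.
$$

This proves Part 2. ∎

### B.2 Locating the Outlier

*Proof of Lemma 5.3.* All constants depend only on $R$. Let $z=\sqrt\kappa/\theta=\sigma(1-\eta)$ and $J=\lfloor r/2\rfloor$. Define $v_j=z^{j-1}$ for $j\le J$ and $v_j=0$ otherwise, and put $F=\|Tv\|/\|v\|$. Then $\lambda_+\ge F^2/N$. If $\sigma=-$, the condition $\theta>-1$ forces $k<N$, so $T$ is square and $\lambda_-\le F^2/N$. It thus suffices to locate $F^2/N$.

We have

$$
\|Tv\|^2=a_1^2+\sum_{j=1}^{J-1}z^{2j-2}(b_j+za_{j+1})^2+z^{2J-2}b_J^2 .
$$

Independence and the bounds on $\mathbb E\chi_d$ give

$$
\mathbb E(b_j+za_{j+1})^2=N(\sqrt\kappa+z)^2+O(j)\qquad\text{for }j<J.
$$

Also, $\sum_jjz^{2j-2}=O(\eta^{-2})$, $z^{2J}\le e^{-c\eta N}$, and $\|v\|^2=(1-z^{2J})/(1-z^2)\asymp1/\eta$. It follows that

$$
\frac{\mathbb EF^2}N=(1+\theta)(1-z^2)+(\sqrt\kappa+z)^2+O\Big(\frac1{\eta N}\Big)=e_\sigma+\theta\eta^2+O\Big(\frac1{\eta N}\Big).
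$$

When $\eta^3N$ exceeds a large enough constant, the error term is at most $\sqrt\kappa\,\eta^2/4$.

Represent the $a_j$ and $b_j$ through norms of independent standard Gaussian vectors. Since $\|v\|_\infty/\|v\|=O(\sqrt\eta)$, the variable $F$ is an $O(\sqrt\eta)$-Lipschitz function of those vectors. Hence, for $s>0$,

$$
\Pr\Big\{\big|F-\sqrt{\mathbb EF^2}\big|>s+C\sqrt\eta\Big\}\le2e^{-cs^2/\eta}.
$$

Take $s$ to be a small constant multiple of $\eta^2\sqrt N$. Then $C\sqrt\eta\le s$ when $\eta^3N$ is large enough. Since $\mathbb EF^2=O(N)$, we obtain $|F^2-\mathbb EF^2|\le N\sqrt\kappa\,\eta^2/4$, except with probability $2e^{-c\eta^3N}$. As $\sigma\theta\ge\sqrt\kappa$, on this event

$$
\sigma(\lambda_\sigma-e_\sigma)\ge\sigma(F^2/N-e_\sigma)\ge\sqrt\kappa\,\eta^2/2 . \qquad ∎
$$
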